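\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal H}\newcommand{\KK}{\mathcal K}\newcommand{\UU}{\mathcal U}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\norm}[1]{\lVert #1\rVert}
\title{The Price of Serial Dependence in\\ Admissible Linear Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
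\begin{document}
\maketitle

\begin{abstract}
Densities, quantile functions and covariance matrices lie in convex sets, and a linear time series model for such objects is admissible if it never leaves the set. We ask how much less accurate a statistic can be under an admissible linear model than under the worst independent sample with the same constraint and mean. For the sample mean nothing is lost: a sum of $n$ consecutive observations is exactly a sum of $n$ independent admissible ones. Hilbert-space Hoeffding and matrix Chernoff inequalities therefore keep their usual constants, without mixing or absolute summability. For every weighted sum, we determine the optimal scale factor under convex loss in terms of stationary colourings of the integers. It equals one if and only if the weights are equal and the dates tile the integers. Its supremum is $e/(e-1)$ for equal weights on arbitrary dates, and is asymptotic to $\log n/\log\log n$ for $n$ positive weights. Under quadratic loss, the sharp variance inflation over all weights is $2\pi^2/9$. Finally, every density-valued linear process, shrunk towards its mean by the sharp factor $1-1/e$, gives the conditional densities of an independent and identically distributed sample. There is an analogue for quantile functions of distributions on a bounded interval, but no dimension-free analogue for covariance matrices.
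\end{abstract}

\section{Introduction}\label{sec_intro}
Linear processes are the standard description of serial dependence in functional data \citep{Bosq2000}, and they are also used for distributions observed over time \citep{ZKP2022}. Serial dependence ordinarily makes averages less precise. In a first-order autoregression with coefficient $\rho$, it multiplies the asymptotic variance of the sample mean by $(1+\rho)/(1-\rho)$, so no error bound holds uniformly in $\rho$ for a given marginal variance.

Constraints change this calculation. \citet{Seo2026} characterizes the linear processes that stay in a closed convex cone, and shows that persistent shocks must be small. In the quantile autoregression of his Example~1, admissibility bounds the variance of the shape coefficient by $(1-\rho)/(1+\rho)$. This is the reciprocal of the inflation factor above, so the two effects cancel in the sample mean. The cancellation suggests a general question. Once a linear model is known to be admissible, how much can its serial dependence cost, compared with the worst independent sample that obeys the same constraint?

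Existing finite-sample bounds measure dependence by a separate quantity. Examples are coupling coefficients \citep{Rio2000}, geometric mixing rates for matrices \citep{BMY2016}, and the exponential decay rate of a linear filter \citep[Theorem~2.6]{XuEtAl2026}. \citet{AlquierDoukhan2026} estimate such a quantity from the data and obtain bounds that are valid beyond a sample size depending on the process. Decoupling inequalities have universal constants, such as the sharp factor two for second moments \citep{PYA2025}, but their comparison variables retain the random conditional means of the original sequence. Most of these results allow nonlinear dynamics. For admissible linear models, we show that no measure of dependence is needed and find the optimal constants.

Section~\ref{sec_mean} represents the sample mean as a mean of independent admissible observations. Section~\ref{sec_price} gives the exact price of dependence for every weighted sum, and Section~\ref{sec_quadratic} treats quadratic loss. Section~\ref{sec_paths} compares entire paths of quantile functions and densities with an independent sample. We know of no earlier form of these results. The proofs combine Seo's support criterion with ideas from integer tilings \citep{AxenovichEtAl2019}, contention resolution \citep{FeigeVondrak2006} and kernel clustering \citep{KhotNaor2009}.

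Throughout, $D$ is a closed convex subset of a real separable Hilbert space $\HH$, and the observations follow
\begin{equation}\label{eq_linear}
X_t=\mu+\sum_{j\ge0}a_j\eps_{t-j},\qquad t\in\ZZ,
\end{equation}
with $\mu\in\HH$ and bounded linear operators $a_j$ on $\HH$. All proofs are in Appendix~\ref{app_proofs}.

\section{The sample mean}\label{sec_mean}
\subsection{Constraint sets and admissible observations}
\begin{assumption}[Admissible linear process]\label{ass_linear}
The $\eps_t$ are independent and identically distributed, centred, square-integrable random elements of $\HH$. Moreover, $\sum_{j\ge0}\E\norm{a_j\eps_0}^2<\infty$ and $X_0\in D$ almost surely.
\end{assumption}
The series \eqref{eq_linear} then converges almost surely and in mean square. We call a random element $Y$ \emph{admissible} if it is square integrable, belongs to $D$ almost surely, and has mean $\mu$. The main choices of $D$ are cones with a normalization: densities in $L^2(0,1)$, quantile functions of distributions on $[0,1]$, and covariance matrices with fixed trace or bounded eigenvalues. One may always take the closed convex hull of the support of $X_0$. Conditioning on $\eps$ means conditioning on all the innovations, and the probability space is enlarged when auxiliary variables are needed.

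Let $\KK$ be the closed convex hull of the support of $\eps_0$. It contains $0$. The next fact is part of \citet[Theorem~1]{Seo2026} when $D$ is a cone.
\begin{lemma}\label{lem_support}
Under Assumption~\ref{ass_linear}, $\mu+\sum_{j=0}^ma_jx_j\in D$ whenever $m\ge0$ and $x_0,\ldots,x_m\in\KK$.
\end{lemma}

\subsection{An independent representation}
A finite set $T\subset\ZZ$ \emph{tiles} $\ZZ$ if, for some $\Lambda\subseteq\ZZ$, each integer is uniquely of the form $t+\lambda$ with $t\in T$ and $\lambda\in\Lambda$. Consecutive or equally spaced dates tile. So does $\{0,1,5\}$, whereas $\{0,1,3\}$ does not.
\begin{theorem}[Independent representation]\label{thm_fold}
Suppose Assumption~\ref{ass_linear} holds and $T$ tiles $\ZZ$. There are independent admissible random elements $Y_r$, $r\in T$, such that
\[
\sum_{t\in T}X_t=\sum_{r\in T}Y_r\qquad\text{almost surely.}
\]
\end{theorem}
For $T=\{1,\ldots,n\}$, the summands are $Y_r=\mu+\sum_{j\ge0}a_j\eps_{k(r,j)}$, where $k(r,j)$ is the element of $\{1-j,\ldots,n-j\}$ congruent to $r$ modulo $n$. Each $Y_r$ uses every coefficient once, which keeps it in $D$. Different summands use different innovations, which makes them independent. They need not have the same law.

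The usual decomposition of a linear process has a remainder \citep{PhillipsSolo1992}, and splitting observations into independent subfamilies costs a factor equal to the number of subfamilies \citep{Hoeffding1963,Janson2004}. Theorem~\ref{thm_fold} has neither cost. Any statement about the sum of $n$ independent $D$-valued variables with mean $\mu$ carries over unchanged.
\begin{corollary}[Bounds free of the dynamics]\label{cor_bounds}
Under Assumption~\ref{ass_linear}, put $\bar X_n=n^{-1}\sum_{t=1}^nX_t$. Let $x>0$ and $0<\delta<1$.
\begin{enumerate}[label=(\roman*)]
\item If $\norm{X_0-\mu}\le R$ almost surely, then $\PP(\norm{\bar X_n-\mu}\ge x)\le2\exp\{-nx^2/(2R^2)\}$.
\item If $X_0$ is a symmetric $p\times p$ matrix with eigenvalues in $[0,L]$, then
\[
\PP\{\lambda_{\min}(\bar X_n)\le(1-\delta)\lambda_{\min}(\mu)\}\le p\exp\{-n\delta^2\lambda_{\min}(\mu)/(2L)\}.
\]
\item If $X_0$ is a probability density in $L^2(0,1)$, then
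\[
\PP\Bigl\{\sup_{0\le u\le1}\Bigl|\int_0^u(\bar X_n-\mu)(v)\,dv\Bigr|\ge x\Bigr\}\le2e\exp(-2nx^2).
\]
\end{enumerate}
\end{corollary}
For a bounded scalar process, a Hoeffding bound also follows from bounded differences, because admissibility makes the ranges of the terms $a_j\eps_0$ summable. Summability in norm fails in general.
\begin{example}[Neither summable nor mixing]\label{ex_slow}
Partition $(0,1)$ into intervals of positive lengths $\ell_0,\ell_1,\ldots$, and let $v_j$ equal $1$ and $-1$ on the two halves of the $j$th interval and zero elsewhere. With independent Rademacher variables $\eta_t$, the process $X_t=1+\sum_j\eta_{t-j}v_j$ is density-valued. Its lag-$j$ term has norm $\ell_j^{1/2}$, which can decay as slowly as square summability permits. It is not strongly mixing, since $X_t$ determines every earlier observation.
\end{example}
Independent innovations cannot be replaced by martingale differences. The symmetric Markov chain on $\{0,1\}$ with first autocorrelation $\rho\in(0,1)$ is an autoregression with such innovations. Its long-run variance is $(1+\rho)/\{4(1-\rho)\}$, whereas Theorem~\ref{thm_fold} would give at most $1/4$.

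\section{The exact price of a weighted sum}\label{sec_price}
\subsection{A colouring formula}
Missing observations, smoothing and regression lead to other weights. Let $T\subset\ZZ$ be finite and nonempty, let $c=(c_t)_{t\in T}$ be nonzero real numbers, and put $S_c=\sum_{t\in T}c_t(X_t-\mu)$. A \emph{loss} is a continuous convex function $\phi:\HH\to[0,\infty)$.
\begin{definition}\label{def_price}
The \emph{price of dependence} $\Gamma(c)$ is the infimum of the constants $K>0$ for which
\begin{equation}\label{eq_price}
\E\phi(S_c/K)\le\sup\E\phi\Bigl(\sum_{t\in T}c_t(Y_t-\mu)\Bigr)
\end{equation}
holds for every $\HH$, every $D$, every process satisfying Assumption~\ref{ass_linear}, and every loss $\phi$. The supremum is over independent admissible $Y_t$, $t\in T$.
\end{definition}
A \emph{colouring} is a map $\chi:\ZZ\to T$. A random colouring is \emph{stationary} if its law is invariant under shifts of $\ZZ$. Let $\mathcal A$ consist of the nonempty subsets of $T$ on which $c$ has constant sign. For $A\in\mathcal A$, write $c(A)=\sum_{t\in A}c_t$, let $\chi(A)$ be the set of colours appearing on $A$, and define
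\begin{equation}\label{eq_gamma}
\psi_A(\chi)=\sum_{r\in\chi(A)}\Bigl(\frac{c_r}{c(A)}\Bigr)_+,\qquad
\gamma(c)=\max_{\chi\text{ stationary}}\ \min_{A\in\mathcal A}\ \E\psi_A(\chi).
\end{equation}
The maximum is attained by weak compactness. Independent uniform colours show that $\gamma(c)>0$.
\begin{theorem}[Exact price]\label{thm_price}
For all weights $c$, we have $\Gamma(c)=1/\gamma(c)$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass_linear}, there are a random colouring $\chi$ and random elements $Y_r$, $r\in T$, which are independent and admissible conditionally on $\chi$, such that
\begin{equation}\label{eq_coupling}
\E\Bigl\{\sum_{r\in T}c_r(Y_r-\mu)\Bigm|\eps\Bigr\}=\gamma(c)S_c.
\end{equation}
Hence \eqref{eq_price} holds with $K=1/\gamma(c)$.
\item If $K<1/\gamma(c)$, then \eqref{eq_price} fails for a finite moving average in a finite product of probability simplices. For positive weights, the loss can be taken to be a norm.
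\end{enumerate}
\end{theorem}
The colour $\chi(k)$ names the independent observation that is allowed to use $\eps_k$. At each lag, observation $r$ can carry total weight $|c_r|$, and $\psi_A$ compares the weight available to the dates in $A$ with the weight they require. Part~(ii) says that no other way of constructing independent observations does better.

\subsection{Evaluating the price}
Write $\norm c_1$, $\norm c_2$ and $\norm c_\infty$ for the usual sequence norms.
\begin{theorem}[Sampling designs and weights]\label{thm_values}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Gamma(c)\ge1$, with equality if and only if the weights are equal and $T$ tiles $\ZZ$.
\item For positive weights,
\begin{equation}\label{eq_flat}
\Gamma(c)\le\frac e{e-1}\,\frac{\norm c_1\norm c_\infty}{\norm c_2^2}.
\end{equation}
The supremum of $\Gamma(c)$ over equal weights on arbitrary finite sets is exactly $e/(e-1)$.
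\item As $n\to\infty$, the supremum of $\Gamma(c)$ over positive weights with $|T|\le n$ is
\[
\{1+o(1)\}\frac{\log n}{\log\log n}.
\]
Over weights of arbitrary sign it is $\{2+o(1)\}\log n/\log\log n$.
\end{enumerate}
\end{theorem}
A single gap, as in $\{0,1,3\}$, can thus make dependence costly, but no pattern of gaps costs more than $e/(e-1)\approx1.58$. The proof shows that this value is approached when each date in a long period is observed independently with small probability. For geometrically declining weights, the last ratio in \eqref{eq_flat} is below two. The unbounded price in part~(iii) comes from weights spread over many scales.
\begin{example}[Two dates]
Let $c_0=1$ and $c_1=b\in(0,1]$, and put $x=\PP\{\chi(0)=1\}$. Then $\E\psi_{\{0\}}=1-(1-b)x$, $\E\psi_{\{1\}}\ge1$, and $\E\psi_{\{0,1\}}\le(1+2bx)/(1+b)$. For $x\le1/2$, the last bound is attained by mixing the constant colouring $0$ with a randomly shifted alternating colouring. The first and last expressions agree at $x=b/(1+2b-b^2)\le1/2$, so $\Gamma(c)=1+b(1-b)/(1+b)$.
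\end{example}

\section{Quadratic loss and the spectrum}\label{sec_quadratic}
For quadratic loss there is a bound that covers all weights. Given a bounded operator $B$ on $\HH$, let $V_B$ be the supremum of $\E\norm{B(Y-\mu)}^2$ over admissible $Y$. For $\phi(z)=\norm{Bz}^2$, the right side of \eqref{eq_price} is $V_B\norm c_2^2$.
\begin{theorem}[Sharp variance inflation]\label{thm_quadratic}
Under Assumption~\ref{ass_linear}, for all weights $c$, all $m\ge0$ and all $\theta\in\RR$,
\begin{equation}\label{eq_quadratic}
\E\norm{BS_c}^2\le\frac{2\pi^2}9V_B\norm c_2^2,\qquad
\E\Bigl\|\sum_{j=0}^me^{\mathrm ij\theta}Ba_j\eps_0\Bigr\|^2\le\frac{2\pi^2}9V_B,
\end{equation}
where the second norm is taken in the complexification of $\HH$. The constant is best possible in both inequalities, even when $B$ is the identity and $\HH$ ranges over finite-dimensional spaces.
\end{theorem}
The second inequality bounds the trace of the spectral density of $BX_t$ by $\pi V_B/9$ almost everywhere. When $V_B<\infty$, as for every bounded $D$, this excludes spectral poles at zero and at seasonal frequencies. \citet{Seo2026} restricts persistence when the normalized cumulative coefficients converge, and asks for restrictions on general coefficients. Inequality \eqref{eq_quadratic} gives one whenever $V_B$ is finite.

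The constant arises from dividing the circle into three equal arcs. This is the planar ``propeller'' partition that \citet{KhotNaor2009} use for Gaussian rounding, where it yields the constant $8\pi/9$.

\section{Entire paths in the principal examples}\label{sec_paths}
The prices above are worst cases over constraint sets. Quantile functions and densities satisfy a stronger comparison, with a single independent sequence serving all weights at once.

Let $\UU\subset L^2(0,1)$ be the set of functions having a nondecreasing version with values in $[0,1]$. These are the quantile functions of distributions on $[0,1]$. Each $x\in\UU$ also agrees almost everywhere with the distribution function of a unique probability measure $\nu_x$ on $[0,1]$. When $D$ is instead the set of densities in $L^2(0,1)$, we write $\nu_x$ for the measure with density $x$.
\begin{theorem}[Representation by an independent sample]\label{thm_paths}
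Suppose Assumption~\ref{ass_linear} holds, where $D$ is either $\UU$ or the set of densities in $L^2(0,1)$. There are independent random variables $Z_t$, $t\in\ZZ$, each with law $\nu_\mu$, such that
\begin{equation}\label{eq_paths}
\PP(Z_t\in\cdot\mid\eps)=\nu_\mu+(1-e^{-1})(\nu_{X_t}-\nu_\mu)\qquad\text{almost surely, for every }t.
\end{equation}
For neither choice of $D$ can $1-e^{-1}$ be replaced by a larger universal constant.
\end{theorem}
For $D=\UU$, the indicators $Y_t=1_{[Z_t,1]}$ are independent and identically distributed quantile functions, and \eqref{eq_paths} reads
\begin{equation}\label{eq_dilation}
\E(Y_t-\mu\mid\eps)=(1-e^{-1})(X_t-\mu).
\end{equation}
Thus \eqref{eq_price} holds on $\UU$ with $K=e/(e-1)$ for all real weights. Jensen's inequality gives the same comparison for every convex function of a finite stretch of the path, such as the largest periodogram ordinate or a cumulative sum statistic.
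\begin{corollary}[Maximal inequality]\label{cor_max}
Under Assumption~\ref{ass_linear} with $D=\UU$, for every $x>0$,
\[
\PP\Bigl\{\max_{k\le n}\Bigl\|\sum_{t=1}^k(X_t-\mu)\Bigr\|_\infty\ge nx\Bigr\}\le2e^2\exp\{-2(1-e^{-1})^2nx^2\}.
\]
\end{corollary}
The corollary also applies to the distribution functions of a density-valued linear process. Covariance matrices behave differently.
\begin{example}[Covariance matrices]\label{ex_matrices}
Let $D$ be the positive semidefinite matrices of order $p=2^m$ with unit trace. There are real symmetric traceless matrices $C_0,\ldots,C_{m-1}$ of this order with $C_j^2=I$ and $C_jC_k=-C_kC_j$ for $j\ne k$, obtained as tensor products of the real Pauli matrices. Since $(\sum_jx_jC_j)^2=(\sum_jx_j^2)I$, the process
\[
X_t=p^{-1}\Bigl(I+m^{-1/2}\sum_{j<m}\eta_{t-j}C_j\Bigr)
\]
lies in $D$ for independent Rademacher $\eta_t$. Suppose independent and identically distributed admissible $Y_t$ satisfy \eqref{eq_dilation} with $\alpha>0$ in place of $1-e^{-1}$. The variables $y_{t,j}=\operatorname{tr}(Y_tC_j)$ are centred, and the same identity gives $\sum_jy_{t,j}^2\le1$. Also $\E(\eta_0y_{j,j})=\alpha m^{-1/2}$. Therefore
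\[
\alpha^2m\le\E\Bigl(\sum_{j<m}y_{j,j}\Bigr)^2=\sum_{j<m}\E y_{0,j}^2\le1,
\]
and no positive $\alpha$ works in all dimensions.
\end{example}

\section{Discussion and concluding remarks}
For a normalized constraint set, admissibility of a linear model is itself a weak dependence condition. It makes the sample mean as accurate as a mean of $n$ independent admissible observations, and it limits the cost of other linear statistics by constants that involve only their weights. The comparison is with the worst admissible law, which may be much more dispersed than the law of $X_0$. The bounds can therefore be conservative, and on an unnormalized cone the right side of \eqref{eq_price} is often infinite.

The results also restrict model specification. If $n\E\norm{B(\bar X_n-\mu)}^2>V_B$ for a stationary $D$-valued series and a single $n$, then no admissible linear model with independent innovations has the same mean and autocovariances. Further work could determine the price for particular sets, especially covariance matrices of a given order.

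\appendix
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Proofs of the main results}\label{app_proofs}
\begin{proof}[Proof of Lemma~\ref{lem_support}]
Since $D$ is closed and convex, $\mu+\sum_{j\le m}a_j\eps_{-j}=\E(X_0\mid\eps_0,\ldots,\eps_{-m})$ belongs to $D$ almost surely. The set of $(x_0,\ldots,x_m)$ with $\mu+\sum_ja_jx_j\in D$ is thus closed, convex and of full product measure. It contains the product of the supports, and hence $\KK^{m+1}$.
\end{proof}

Theorems~\ref{thm_fold} and~\ref{thm_price} use the following construction.
\begin{lemma}\label{lem_colour}
Suppose Assumption~\ref{ass_linear} holds. Fix a colouring $\chi$ and numbers $p_{t,j}\ge0$, for $t\in T$ and $j\ge0$, with $\sum_{t:\chi(t-j)=r}p_{t,j}\le1$ for all $r$ and $j$. Then the random elements
\[
Y_r=\mu+\sum_{j\ge0}a_j\sum_{t\in T:\,\chi(t-j)=r}p_{t,j}\,\eps_{t-j},\qquad r\in T,
\]
are independent and admissible, and
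\begin{equation}\label{eq_regroup}
\sum_{r\in T}c_r(Y_r-\mu)=\sum_{t\in T}\sum_{j\ge0}c_{\chi(t-j)}\,p_{t,j}\,a_j\eps_{t-j}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $r$ and $t$, the terms indexed by $j$ are independent and centred, with second moments at most $\E\norm{a_j\eps_0}^2$. The series therefore converge almost surely, and in mean square uniformly in $\chi$ and $p_{t,j}$. In particular, $Y_r$ is square integrable with mean $\mu$. The inner sum defining $Y_r$ is a convex combination of innovations and $0$, so it lies in $\KK$. Lemma~\ref{lem_support} and closedness give $Y_r\in D$. Each $Y_r$ depends only on the $\eps_k$ with $\chi(k)=r$, which gives independence. Summing over $r$ gives \eqref{eq_regroup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fold}]
We use the correspondence between tilings and colourings in \citet[Theorem~14]{AxenovichEtAl2019}. Set $\chi(r+\lambda)=r$ for $r\in T$ and $\lambda\in\Lambda$. If $t-j=r+\lambda$ and $t'-j=r+\lambda'$ with $t,t'\in T$, then $t+\lambda'=t'+\lambda$, so $t=t'$. Thus $\chi$ is injective on each $T-j$, and Lemma~\ref{lem_colour} applies with $p_{t,j}=1$ and $c_t=1$.
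\end{proof}

\begin{lemma}\label{lem_tail}
Let $\Delta$ and $\Delta'$ be nonnegative random variables with $\Delta\le\E(\Delta'\mid\mathcal G)$ for some $\sigma$-field $\mathcal G$. If $C\ge1$ and $\PP(\Delta'^2>y)\le Ce^{-y}$ for all $y\ge0$, then $\PP(\Delta^2\ge y)\le Ce^{1-y}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
The argument is standard. We may assume $y\ge1$. The function $f(s)=(s^2-y+1)_+$ is convex and nondecreasing for $s\ge0$, so $\PP(\Delta^2\ge y)\le\E f(\Delta)\le\E f(\Delta')\le\int_{y-1}^\infty Ce^{-s}\,ds$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_bounds}]
Apply Theorem~\ref{thm_fold}, taking $D$ to be the convex set specified in each part. For averages of independent elements of that set with mean $\mu$, inequalities (i) and (ii) are due to \citet[Theorem~3.5]{Pinelis1994} and \citet[Theorem~1.1]{Tropp2012}.

For (iii), given the densities $Y_1,\ldots,Y_n$, draw one point independently from each. Unconditionally these points are independent with density $\mu$. Let $F_n$ be their empirical distribution function and $F$ their distribution function. By \citet{Massart1990},
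\begin{equation}\label{eq_massart}
\PP(2n\norm{F_n-F}_\infty^2>y)\le2e^{-y},\qquad y\ge0.
\end{equation}
Since $\E\{F_n(u)\mid Y_1,\ldots,Y_n\}=\int_0^u\bar X_n(v)\,dv$, Lemma~\ref{lem_tail} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_price}]
Write $\gamma=\gamma(c)$ and $n=|T|$.

\emph{Part (i).} Let $\chi$ attain the maximum in \eqref{eq_gamma} and be independent of $\eps$. Let $P$ be the law of its restriction to $T$. We use the supply--demand theorem of \citet{Gale1957}: in a finite bipartite graph, all demands can be met without exceeding the supplies if each set of consumers demands no more than the total supply of its neighbours. See \citet{BansalCohen2021} for the related characterization of allocations in contention resolution.

The consumers are the dates $t\in T$, with demands $\gamma|c_t|$. The suppliers are the pairs $(\omega,r)\in T^T\times T$, with supplies $P(\omega)|c_r|$. Join $(\omega,r)$ to $t$ when $\omega(t)=r$ and $c_rc_t>0$. The neighbours of $A\in\mathcal A$ supply $|c(A)|\,\E\psi_A(\chi)\ge\gamma|c(A)|$. The positive and negative parts of any other set have disjoint neighbourhoods, so the condition holds for all sets.

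Let $p(t,\omega)$ be the fraction of the supply of $(\omega,\omega(t))$ sent to $t$, taken as zero if that supply vanishes. Then
\begin{equation}\label{eq_flow}
\sum_{t:\,\omega(t)=r}p(t,\omega)\le1,\qquad\sum_\omega P(\omega)\,c_{\omega(t)}\,p(t,\omega)=\gamma c_t.
\end{equation}
Put $\omega_j(t)=\chi(t-j)$ and apply Lemma~\ref{lem_colour}, conditionally on $\chi$, with $p_{t,j}=p(t,\omega_j)$. Each $\omega_j$ has law $P$. Taking conditional expectations given $\eps$ in \eqref{eq_regroup}, and using \eqref{eq_flow}, proves \eqref{eq_coupling}. Jensen's inequality gives $\E\phi(\gamma S_c)\le\E\phi\{\sum_rc_r(Y_r-\mu)\}$, and conditioning on $\chi$ bounds this by the right side of \eqref{eq_price}.

\emph{Part (ii).} As $\chi$ ranges over stationary colourings, the vectors $\{\E\psi_A(\chi)\}_{A\in\mathcal A}$ form a compact convex set. By the minimax theorem, there is a probability vector $(\lambda_A)$ such that $\Psi=\sum_A\lambda_A\psi_A$ satisfies $\E\Psi(\chi)\le\gamma$ for every stationary $\chi$. Define
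\[
\beta_m=\max_{\chi\in T^\ZZ}\frac1m\sum_{j=0}^{m-1}\Psi\{\chi(\cdot-j)\}.
\]
The uniform distributions on these $m$ shifts of a maximizer have only stationary weak limit points as $m\to\infty$. Since $T^\ZZ$ is compact and $\Psi$ is continuous, $\limsup_m\beta_m\le\gamma$.

Let $\xi_k$ be independent and uniform on $[N]=\{1,\ldots,N\}$. Let $\be_i$ be the standard basis of $\RR^N$, with average $\bar\be$. Take $\HH=(\RR^N)^m$, let $D$ be the product of the $m$ probability simplices, and set
\begin{equation}\label{eq_histogram}
X_t=(\be_{\xi_t},\be_{\xi_{t-1}},\ldots,\be_{\xi_{t-m+1}}).
\end{equation}
This has the form \eqref{eq_linear}: every block of $\mu$ is $\bar\be$, every block of $\eps_k$ is $\be_{\xi_k}-\bar\be$, and $a_j$ projects onto block $j$ for $0\le j<m$ and vanishes otherwise. For $z\in\HH$ and $E\subseteq[N]$, let $z_j(E)$ be the sum over $E$ of the coordinates of block $j$. Define
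\[
\phi(z)=\max_{x:\ZZ\to[N]}\ \frac1m\sum_{j=0}^{m-1}\sum_{A\in\mathcal A}\lambda_A\Bigl(\frac{z_j\{x(A-j)\}}{c(A)}\Bigr)_+.
\]
Only finitely many values of $x$ matter, so $\phi$ is a positively homogeneous loss.

Fix $m$ and let $N\to\infty$. With probability tending to one, the $\xi_k$ with $k\in T-\{0,\ldots,m-1\}$ are distinct. On this event, $(S_c)_j\{\xi(A-j)\}=c(A)-|A|N^{-1}\sum_tc_t$. Choosing $x=\xi$ gives
\begin{equation}\label{eq_lower}
\E\phi(S_c)\ge1-o(1).
\end{equation}

Now let $Y_r$, $r\in T$, be independent and admissible, with blocks $Y_{r,j}$, and put $Z=\sum_rc_r(Y_r-\mu)$. Set $W_r=\sum_jY_{r,j}\in\RR^N$ and $\Xi=\sum_{r\ne s}\ip{W_r}{W_s}$. Since $\E W_r=m\bar\be$, independence gives $\E\Xi\le n^2m^2/N$. For each $i\in[N]$, let $g(i)\in T$ maximize $W_r(i)$ over $r$. If $r\ne g(i)$, then
\[
Y_{r,j}(i)^2\le W_r(i)W_{g(i)}(i)\le\Xi.
\]
Given $x$, consider the colouring $\chi=g\circ x$ and a set $E=x(A-j)$. We have $Y_{r,j}(E)\le1$ always, and $Y_{r,j}(E)\le n\Xi^{1/2}$ if $r\notin\chi(A-j)$. With $C=n\norm c_1/\min_t|c_t|$, it follows that
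\[
\Bigl(\frac{Z_j(E)}{c(A)}\Bigr)_+\le\sum_r\Bigl(\frac{c_r}{c(A)}\Bigr)_+Y_{r,j}(E)+\frac CN\le\psi_A\{\chi(\cdot-j)\}+C\Xi^{1/2}+\frac CN.
\]
Hence $\E\phi(Z)\le\beta_m+CnmN^{-1/2}+C/N$, whatever the choice of the $Y_r$. If $K<1/\gamma$, choose $m$ with $\beta_m<1/K$. By \eqref{eq_lower}, inequality \eqref{eq_price} fails for large $N$.

For positive weights, the same estimates hold with absolute values in place of positive parts. The resulting $\phi$ is a seminorm, and constant maps $x$ show that it vanishes only at zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_values}]
\emph{Part (i).} If $A$ contains all dates of one sign, then $\psi_A\le1$. Thus $\Gamma(c)\ge1$, and Theorem~\ref{thm_fold} gives equality for equal weights on a tile.

Conversely, suppose $\gamma(c)=1$ and let $\chi$ be optimal. Replacing $c$ by $-c$ if necessary, assume that the largest weight $c_t$ is positive. The inequality $\E\psi_{\{t\}}\ge1$ and stationarity force every colour used to have weight $c_t$, almost surely. There is then no negative weight, since its singleton would have $\psi_A=0$. Hence $T\in\mathcal A$, and $\E\psi_T\ge1$ forces $\chi(T)=T$ almost surely. All weights are therefore equal, and some realization of $\chi$ is bijective on every translate of $T$. Fix a colour $r$ and put $\Lambda=-\chi^{-1}(r)$. For each integer $k$, exactly one $t\in T$ has $\chi(t-k)=r$, that is, $k-t\in\Lambda$. Thus $T$ tiles $\ZZ$.

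\emph{Part (ii).} If the colours are independent with probabilities $q_r$, and $|A|=k$, then
\begin{equation}\label{eq_iid}
c(A)\,\E\psi_A(\chi)=\sum_rc_r\{1-(1-q_r)^k\}\ge\sum_rc_r(1-e^{-kq_r}).
\end{equation}
Take $q_r=c_r/\norm c_1$ and $q_*=\max_rq_r$. Concavity gives
\[
1-e^{-kq_r}\ge(q_r/q_*)(1-e^{-kq_*})\ge(q_r/q_*)(1-e^{-1})\min(1,kq_*).
\]
Since $\sum_rc_rq_r/q_*=\norm c_2^2/\norm c_\infty$ and $c(A)\le\norm c_1\min(1,kq_*)$, inequality \eqref{eq_flat} follows.

For sharpness we use a random set, as is customary in the related problem of covering by translates \citep{BJR2011}. Fix $p,\delta\in(0,1)$ and an integer $M\ge1$. Include each element of $[L]$ in $T$ independently with probability $p$. For $\Lambda\subseteq[2L]$, put
\[
h_T(\Lambda)=\frac1L\sum_{x=1}^L1\{\Lambda\cap(T+x)\ne\emptyset\},\qquad
\bar h(\Lambda)=\frac1L\sum_{x=1}^L\bigl\{1-(1-p)^{|\Lambda\cap([L]+x)|}\bigr\}.
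\]
The second quantity is the mean of the first. If $|\Lambda|\le M$, changing the membership of one date changes $h_T(\Lambda)$ by at most $M/L$. The bounded differences inequality \citep{McDiarmid1989} gives $\PP\{h_T(\Lambda)>\bar h(\Lambda)+\delta\}\le\exp(-2\delta^2L/M^2)$. There are at most $(2L+1)^M$ such sets. For large $L$, we can therefore fix $T$ with $n=|T|\ge(1-\delta)pL$ and $h_T(\Lambda)\le\bar h(\Lambda)+\delta$ whenever $|\Lambda|\le M$.

Let $\chi:\ZZ\to T$ be any stationary colouring, and put $q_r=\PP\{\chi(0)=r\}$ and $\Lambda_r=\chi^{-1}(r)\cap[2L]$. Stationarity and the inequalities of Jensen and Markov give
\[
\PP\{r\in\chi(T)\}=\E h_T(\Lambda_r)\le1-(1-p)^{Lq_r}+\delta+2Lq_r/M.
\]
Average over $r$ and use concavity once more. For equal weights on $T$, we obtain
\[
\gamma(c)\le1-(1-p)^{L/n}+\delta+\frac{2L}{nM},\qquad\text{where }\frac Ln\le\frac1{(1-\delta)p}.
\]
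Letting $M\to\infty$, then $\delta\to0$, and then $p\to0$ shows that the infimum of $\gamma(c)$ over equal weights is at most $1-e^{-1}$.

\emph{Part (iii), upper bound.} Label the colours so that the positive weights satisfy $c_1\ge c_2\ge\cdots$. Fix $\delta\in(0,1)$, and put $H=\sum_{r\le n}1/r$ and $p_r=(1-\delta)/(rH)+\delta/(2r^2)$. Since $\sum_{r\le n}p_r<1$, we can use independent colours with $q_r\ge p_r$. For $|A|=k$ we have $c(A)\le c_1+\cdots+c_k$. Thus \eqref{eq_iid} and Chebyshev's sum inequality give
\[
\E\psi_A(\chi)\ge\theta_k:=\frac1k\sum_{r=1}^k(1-e^{-kp_r}).
\]
If $k<H$, the terms with $r\le k^{1/2}$ give $\theta_k\ge(1-e^{-\delta/2})/(2H^{1/2})$. If $k\ge H$, put $y=(1-\delta)k/H$, so that $1+y\le2k/H$. Using $1-e^{-s}\ge s/(1+s)$,
\[
\theta_k\ge\frac1k\sum_{r=1}^k\frac y{r+y}\ge\frac yk\log\Bigl(1+\frac k{1+y}\Bigr)\ge\frac{1-\delta}H\log\frac H2.
\]
For large $n$ the second bound is the smaller. As $H\sim\log n$ and $\delta$ is arbitrary, this proves the upper bound for positive weights. If both signs occur, choose between optimal colourings for the positive and negative parts by one fair coin toss. This loses at most a factor two.

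\emph{Part (iii), lower bound.} For large $n$, let $M=\lceil\log n\rceil$, $W=(\log\log n)^{1/2}$ and $\ell=\lfloor\log(n/4)/\log M\rfloor$. Let $T$ be the union of disjoint sets $A_1,\ldots,A_\ell$, where $A_i$ has $M^i$ dates, each of weight $W^{-i}$. Then $|T|\le n/2$. For a stationary colouring, put $Q_h=\PP\{\chi(0)\in A_h\}$. Bound $\PP\{r\in\chi(A_i)\}$ by one for $r\in A_h$ with $h<i$, and by $M^i\PP\{\chi(0)=r\}$ otherwise. This yields
\[
\E\psi_{A_i}(\chi)\le\sum_{h<i}(W/M)^{i-h}+\sum_{h\ge i}Q_hW^{i-h}.
\]
Averaging over $i$,
\begin{equation}\label{eq_stairs}
\min_i\E\psi_{A_i}(\chi)\le\frac W{M-W}+\frac1\ell\,\frac W{W-1}\sum_hQ_h.
\end{equation}
The first term is $o(1/\ell)$, $\sum_hQ_h\le1$, and $\ell\sim\log n/\log\log n$. This proves the lower bound for positive weights. For arbitrary signs, add a disjoint copy of $T$ with the opposite weights. Inequality \eqref{eq_stairs} holds for each copy, and one of them has $\sum_hQ_h\le1/2$.
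\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_quadratic}]
Fix $m$, put $g_{jk}=\E\ip{Ba_j\eps_0}{Ba_k\eps_0}$, and let
\[
G(\theta)=\sum_{j,k=0}^mg_{jk}\cos\{(j-k)\theta\}=\E\Bigl\|\sum_{j=0}^me^{\mathrm ij\theta}Ba_j\eps_0\Bigr\|^2\ge0.
\]
Let $\sigma:\RR/2\pi\ZZ\to\{1,2,3\}$ label three equal arcs, and let $U$ be uniform on the circle and independent of $\eps$. For $|x|\le\pi$, we have $\PP\{\sigma(U)=\sigma(U+x)\}=\{1-3|x|/(2\pi)\}_+$. Its Fourier expansion is
\[
\PP\{\sigma(U)=\sigma(U+x)\}=\frac13+\frac9{2\pi^2}\sum_{l\ge1,\ 3\nmid l}\frac{\cos lx}{l^2}.
\]
By Lemma~\ref{lem_support}, $Y=\mu+\sum_{j\le m}a_j\eps_{\sigma(U+j\theta)}$ is admissible. Hence
\[
V_B\ge\E\norm{B(Y-\mu)}^2=\frac{G(0)}3+\frac9{2\pi^2}\sum_{l\ge1,\ 3\nmid l}\frac{G(l\theta)}{l^2}\ge\frac9{2\pi^2}G(\theta).
\]
This is the second inequality in \eqref{eq_quadratic}. For the filter truncated at lag $m$, the second moment of $BS_c$ equals $(2\pi)^{-1}\int_{-\pi}^\pi G(\theta)|\sum_tc_te^{\mathrm it\theta}|^2\,d\theta$. Parseval's identity and $m\to\infty$ give the first inequality.

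For sharpness, regard $\HH=\mathbb C^N$ as a real Hilbert space and let $B$ be the identity. With $\xi_t$ as in \eqref{eq_histogram}, take $\mu=0$, $\eps_t=\be_{\xi_t}-\bar\be$, and $\omega=e^{2\pi\mathrm i/m}$ for $m\ge3$. Let $a_j$ be multiplication by $\omega^j$ for $j<m$, and zero otherwise. Since $\sum_{j<m}\omega^j=0$, we have $X_t=\sum_{j<m}\omega^j\be_{\xi_{t-j}}$. Let $D$ be the convex hull of its possible values.

A sum of $k$ distinct $m$th roots of unity has modulus at most $\sin(\pi k/m)/\sin(\pi/m)$, because its projection on any direction is maximized by consecutive roots. Thus every value of $X_t$ has squared norm at most $\sum_i\sin^2\alpha_i/\sin^2(\pi/m)$, for some $\alpha_i\ge0$ with sum $\pi$. If at least four of these angles are positive, the two smallest positive ones, $\alpha$ and $\beta$, have sum at most $\pi/2$. Merging them does not decrease the sum of squared sines, since
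\[
\sin^2(\alpha+\beta)-\sin^2\alpha-\sin^2\beta=2\sin\alpha\sin\beta\cos(\alpha+\beta).
\]
With three angles, the numbers $2\sin\alpha_i$ are the distances between three unit complex numbers $z_1,z_2,z_3$, and their squares sum to $9-|z_1+z_2+z_3|^2\le9$. Consequently $V_B\le9/\{4\sin^2(\pi/m)\}$.

On the other hand, $g_{jk}=(1-1/N)\cos\{2\pi(j-k)/m\}$ for $j,k<m$, so $G(2\pi/m)=(1-1/N)m^2/2$. Therefore
\[
\frac{G(2\pi/m)}{V_B}\ge\frac29\Bigl(1-\frac1N\Bigr)m^2\sin^2\frac\pi m\longrightarrow\frac{2\pi^2}9\qquad(m,N\to\infty).
\]
Finally, take $c_t=\cos(2\pi t/m)$ for $1\le t\le n$, omitting zero weights. As $n\to\infty$, $\sum_tc_tc_{t+d}/\norm c_2^2\to\cos(2\pi d/m)$ for each $d$, and hence $\E\norm{S_c}^2/\norm c_2^2\to G(2\pi/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_paths}]
We first write $\nu_{X_t}$ as a mixture over lags with deterministic weights, adapting the argument for the slope criterion of \citet[Theorem~5]{Seo2026}. For $f\in C^1[0,1]$, the integral $\int f\,d\nu_x$ equals $f(1)-\ip{f'}x$ when $D=\UU$, and $\ip fx$ for densities. In both cases $x\mapsto\nu_x$ is affine, and continuous for weak convergence of measures. For $x\in\KK$, define the signed measure $\sigma_j(x)=\nu_{\mu+a_jx}-\nu_\mu$. It has total mass zero, and $\E\sigma_j(\eps_0)=0$. By Lemma~\ref{lem_support},
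\begin{equation}\label{eq_positive}
\nu_\mu+\sum_{j\le m}\sigma_j(x_j)\ge0\qquad(x_0,\ldots,x_m\in\KK).
\end{equation}

Choose a countable dense set $\KK_0\subseteq\KK$ containing $0$, and a finite measure $\varrho$ dominating $\nu_\mu$ and all $\sigma_j(x)$ with $x\in\KK_0$. Let $b_j$ be the measure with $\varrho$-density $\sup_{x\in\KK_0}\{-d\sigma_j(x)/d\varrho\}\ge0$. The countably many density inequalities obtained from \eqref{eq_positive} with $x_j\in\KK_0$ hold outside one null set. Maximizing separately over each $x_j$ gives $\sum_jb_j\le\nu_\mu$. Add the difference to $b_0$, so that $\sum_jb_j=\nu_\mu$. The masses $w_j=b_j([0,1])$ now sum to one.

We have $b_j+\sigma_j(x)\ge0$ for $x\in\KK_0$, and by continuity for all $x\in\KK$. This measure has mass $w_j$, so $\sigma_j(x)$ has total variation at most $2w_j$. Hence, almost surely and with convergence in total variation,
\begin{equation}\label{eq_mixture}
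\nu_{X_t}=\sum_{j\ge0}\{b_j+\sigma_j(\eps_{t-j})\}.
\end{equation}

Sampling directly from these mixtures would sometimes use one innovation at two dates. We resolve such conflicts by a version of the fair contention resolution of \citet{FeigeVondrak2006}. Let all $J_t$ and $U_t$ be independent of each other and of $\eps$, with $\PP(J_t=j)=w_j$ and $U_t$ uniform on $(0,1)$. Put $\tau_t=-w_{J_t}^{-1}\log(1-w_{J_t}U_t)$. Since $1-e^{-w_js}\le w_j$ for $0\le s\le1$,
\[
\PP(J_t=j,\ \tau_t\le s)=1-e^{-w_js}\qquad(0\le s\le1).
\]
Say that date $t$ \emph{wins} if $\tau_t\le1$ and no other date $t'$ has both $t'-J_{t'}=t-J_t$ and $\tau_{t'}\le\tau_t$. When $J_t=j$, the possible competitors are the distinct dates $t-j+i$ with $i\ge0$ and $i\ne j$. Independence gives
\begin{equation}\label{eq_win}
\PP(J_t=j,\ t\text{ wins})=\int_0^1w_je^{-w_js}\prod_{i\ne j}e^{-w_is}\,ds=(1-e^{-1})w_j.
\end{equation}

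Given $\eps$, $J$ and $U$, draw the $Z_t$ independently. When $J_t=j$, use the law $\{b_j+\sigma_j(\eps_{t-j})\}/w_j$ if $t$ wins, and $b_j/w_j$ otherwise. Winners use distinct innovations. Given $J$ and $U$ alone, the $Z_t$ are therefore independent with laws $b_{J_t}/w_{J_t}$. Since the $J_t$ are independent, the $Z_t$ are unconditionally independent with law $\sum_jb_j=\nu_\mu$. Given $\eps$ alone, \eqref{eq_win} shows that $Z_t$ has law $\sum_j\{b_j+(1-e^{-1})\sigma_j(\eps_{t-j})\}$. With \eqref{eq_mixture}, this proves \eqref{eq_paths}.

For sharpness, partition $(0,1)$ into $mN$ equal intervals $I_{j,i}$, with $0\le j<m$ and $i\in[N]$. Embed \eqref{eq_histogram} in $L^2(0,1)$ by letting $X_t$ be the uniform density on $\bigcup_jI_{j,\xi_{t-j}}$. Its mean is the uniform density. Suppose \eqref{eq_paths} holds with $\alpha$ in place of $1-e^{-1}$. For $N\ge2$, nonnegativity requires $\alpha\le1$. The events $E_j=\{Z_j\in I_{j,\xi_0}\}$, $0\le j<m$, then have probability at least $\alpha/m$.

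The $Z_j$ are independent and uniform, and $E_j$ implies $Z_j\in\bigcup_iI_{j,i}$. Hence $\PP(\bigcup_jE_j)\le1-(1-1/m)^m$. Also, for $j\ne k$,
\[
\PP(E_j\cap E_k)\le\sum_{i=1}^N\PP(Z_j\in I_{j,i},\ Z_k\in I_{k,i})=\frac1{m^2N}.
\]
Bonferroni's inequality gives $\alpha\le1-(1-1/m)^m+1/N$, and the right side tends to $1-e^{-1}$ as $m,N\to\infty$. The distribution functions of this process form a linear process in $\UU$ with the same measures $\nu_{X_t}$, which proves sharpness there too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_max}]
With $Y_t$ as in \eqref{eq_dilation}, the sequence $M_k=(2/n)^{1/2}\norm{\sum_{t=1}^k(Y_t-\mu)}_\infty$ is a nonnegative submartingale. Inequality \eqref{eq_massart}, which holds for any sampling distribution, gives $\PP(M_n^2>y)\le2e^{-y}$. Let $\tau$ be the first $k\le n$ with $M_k^2\ge y$, or $n$ if there is none. Optional sampling and Lemma~\ref{lem_tail}, applied to $M_\tau$ and $M_n$, give $\PP(\max_kM_k^2\ge y)\le2e^{1-y}$. By \eqref{eq_dilation},
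\[
(1-e^{-1})(2/n)^{1/2}\max_{k\le n}\Bigl\|\sum_{t=1}^k(X_t-\mu)\Bigr\|_\infty\le\E\Bigl(\max_{k\le n}M_k\Bigm|\eps\Bigr).
\]
A second application of Lemma~\ref{lem_tail} completes the proof.
\end{proof}

\end{document}
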